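# How Faithful Can an Additive Explanation Be? Tight Bounds from the Additivity Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explainers for Graph Neural Networks (GNNs) evaluate a function $f(S)$, the reduction in predicted risk caused by a set $S$ of interventions. The G2I framework supports its greedy search by observing that the additivity ratio $f(A\cup B)/(f(A)+f(B))$ of disjoint sets is close to one. Suppose this ratio always lies in $[1-\alpha,1+\alpha]$. Can the model then be replaced by one score per intervention?

We determine the optimal multiplicative error. Let $\lambda=\log_2\frac1{1-\alpha}$ and $\mu=\log_2(1+\alpha)$. With $n$ interventions, summing individual effects has worst-case distortion $\Theta(n^{\lambda+\mu})$. The best scores achieve $\Theta(n^{\lambda})$, which nearly halves the exponent. With $Q\ge4n^2$ model evaluations, the optimal distortion is $\Theta(\max\{n^\lambda,(n/\log Q)^{\lambda+\mu}\})$. The second term is a lower bound for surrogates of every form. Additive explanations are therefore minimax optimal among all surrogates until $\log Q$ reaches $n^{\mu/(\lambda+\mu)}$, which is roughly $\sqrt n$. The bounds hold for all $\alpha\le1/3$, and their constants tend to one as $\alpha\to0$.

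**Keywords:** Explainability, Approximate Additivity, Set Functions, Query Complexity.

## 1 Introduction

A practitioner who designs an intervention needs to know what combinations of changes will do. A scorecard is an especially readable way to supply this information: each change receives a number, and a combination is scored by adding the numbers. Such a summary is useful only if it stays close to the model on the combinations that might be chosen.

Tian and Srivastava [1] give a reason to hope for good scorecards. Their G2I framework builds counterfactual clauses from a set $N$ of $n$ elementary interventions, and they find that the additivity ratios of randomly sampled disjoint sets mostly lie in $[0.9,1.1]$. We study the worst-case form of this property. A function $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ is **$\alpha$-additive** if

$$(1-\alpha)\big(f(A)+f(B)\big)\le f(A\cup B)\le(1+\alpha)\big(f(A)+f(B)\big)\quad\text{for all disjoint }A,B. \tag{1}$$

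A surrogate $\hat f$ has **distortion** at most $D$ if $f(S)\le\hat f(S)\le Df(S)$ for all $S$. It is **additive** if it has the form $w(S)=\sum_{v\in S}w_v$.

The greedy guarantee in [1] assumes (1) only when $B$ is a single element. That assumption is too weak to give a scorecard. For example, let $f(S)=g_{|S|}$, where $g_0=0$, $g_1=1$ and $g_{k+1}=(1+\alpha)(g_k+1)$ for $k\ge1$. Every additive surrogate of this function has distortion at least $g_n/n\ge(1+\alpha)^{n-1}/n$. The diagnostic in [1], however, tests pairs of sets. We ask what this stronger property implies.

Throughout, $0<\alpha\le1/3$ and

$$\lambda=\log_2\frac1{1-\alpha},\qquad \mu=\log_2(1+\alpha).$$

We write $X\asymp Y$ if $X/Y$ lies between $(2/\alpha)^{-c_0\alpha}$ and $(2/\alpha)^{c_0\alpha}$ for an absolute constant $c_0$. These factors are bounded by absolute constants and tend to one as $\alpha\to0$. Our results, collected in Theorem 4.3, are as follows.

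**Faithfulness:** The optimal worst-case distortion of an additive surrogate is $\asymp n^\lambda$. Individual effects give only $n^{\lambda+\mu}$, because they pay for both redundancy ($\lambda$) and synergy ($\mu$). Suitable scores pay only for the larger exponent.

**Clause Length:** On sets of at most $K$ interventions, the optimal distortion is $\asymp K^\lambda\min\{K,n/K\}^\mu$. Individual effects are thus optimal for $K\le\sqrt n$, and they fall behind as $K$ grows past $\sqrt n$.

**Query Cost:** With $Q\ge4n^2$ evaluations of $f$, the optimal distortion is

$$\asymp\max\Big\{n^\lambda,\Big(\frac n{\log_2Q}\Big)^{\lambda+\mu}\Big\}\ \text{ for additive surrogates},\qquad \asymp\max\Big\{1,\Big(\frac n{\log_2Q}\Big)^{\lambda+\mu}\Big\}\ \text{ for arbitrary ones}.$$

The upper bounds use deterministic, nonadaptive queries and do not require monotonicity. The lower bounds hold for monotone functions and for randomized adaptive algorithms.

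## 2 Background and Related Work

**Additive Explanations.** Many feature attribution methods explain a prediction through an additive surrogate [2]. In greedy optimization, closeness to additivity is often expressed through the submodularity and supermodularity ratios [3, 4], which compare a joint gain with a sum of individual gains. G2I [1] uses the one-element form of (1) to analyze greedy search. Our question concerns approximating $f$ on every set, with scores that may differ from individual gains.

**Stability of Additivity.** Kalton and Roberts [5] proved that if $|f(A\cup B)-f(A)-f(B)|\le\Delta$ for disjoint sets, then $f$ is within $O(\Delta)$ of an additive function. Ho and Kania [6] recently reduced the constant below $18.71$. Applied to (1), this gives an error of order $\alpha\max_Sf(S)$, which provides no relative guarantee for sets of small value.

The closest structural work is by Kalton and Montgomery-Smith [7]. They study set functions for which one power is subadditive and another is superadditive. They construct a measure below the first power and a measure above the second, each with total mass within a constant factor. Those theorems concern powers of the function and are two-sided only at the full ground set.

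Two of our tools come from this area. The envelope in Section 3.2 is a renorming of the kind used in [7, Lemma 3.1]. Optimizing a product of weights is the idea behind Lozanovskii's factorization [8]. Paying the larger of two exponents also has an analogue in Pisier's interpolation theorem for Banach lattices [9], which uses inequalities for arbitrary vectors rather than disjoint sets. We know of no earlier distortion bound under (1) that improves on the elementary $O(n^{\lambda+\mu})$.

**Learning from Value Queries.** Goemans et al. [10] study multiplicative approximation of submodular functions on all sets. Černý et al. [11] study query selection for subadditive functions under additive error. For functions within $\Delta$ of a linear function, Chierichetti et al. [12] and Feige et al. [13] attain error $O(\Delta\sqrt n)$, which is nearly optimal for polynomially many queries. Our query lower bound borrows the device of hiding a random half of the ground set [13, Appendix D]. The new requirement is to hide it while preserving (1) exactly and losing nothing in either exponent.

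## 3 Method and Approximation Guarantees

The method queries a family of sets, builds an upper envelope of $f$ from the answers, and selects the scores of smallest product that dominate the envelope.

Put $r=\mu/\lambda$. We have $\alpha\le\mu<\lambda\le2\alpha$ and $\lambda-\mu=-\log_2(1-\alpha^2)\ge\alpha^2$. Hence $1/2\le r\le1-\alpha/2$. Also $\mu<1/2$ and $\lambda<1$. Define

$$C_\alpha=\frac{1+\alpha}{1-\alpha}\,e^{\mu}\,(1-r)^{-\lambda}\asymp1 .$$

### 3.1 Merging Interventions

We first extend (1) from two sets to many.

**Lemma 3.1.** *Let $f$ be $\alpha$-additive, let $S_1,\dots,S_m$ partition $S$, and let $\pi_1,\dots,\pi_m>0$ sum to one. Then*

$$(1-\alpha)\sum_i\pi_i^{\lambda}f(S_i)\le f(S)\le(1+\alpha)\sum_i\pi_i^{-\mu}f(S_i).$$

*Proof.* The lengths $\lceil\log_2(1/\pi_i)\rceil$ satisfy Kraft's inequality, so they are the leaf depths of a binary tree. Suppress all nodes with one child. Leaf $i$ now has depth $d_i\le1+\log_2(1/\pi_i)$. Place $S_i$ at this leaf and apply (1) at every internal node:

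$$\sum_i(1-\alpha)^{d_i}f(S_i)\le f(S)\le\sum_i(1+\alpha)^{d_i}f(S_i).$$

The claim follows from $1-\alpha=2^{-\lambda}$ and $1+\alpha=2^\mu$. ∎

Taking $\pi_i$ proportional to given numbers $c_i>0$ yields

$$\sum_ic_i^{\lambda}f(S_i)\le\frac1{1-\alpha}\Big(\sum_ic_i\Big)^{\lambda}f(S). \tag{2}$$

Taking $\pi_i=1/m$ yields

$$f(S)\le(1+\alpha)m^\mu\sum_if(S_i)\le\frac{1+\alpha}{1-\alpha}\,m^{\lambda+\mu}f(S). \tag{3}$$

In particular, the rescaled individual effects $w_v=(1+\alpha)K^\mu f(\{v\})$ have distortion at most $\frac{1+\alpha}{1-\alpha}K^{\lambda+\mu}$ on sets of size at most $K$. This is our baseline.

### 3.2 Minimum-Product Scores

Let $\mathcal F$ be a family of nonempty sets that contains all singletons. Define $U(\emptyset)=0$ and

$$U(S)=\inf\sum_i\pi_i^{-\mu}f(S_i),$$

where the infimum is over partitions of $S$ into members $S_i$ of $\mathcal F$ and over positive probability vectors $\pi$. The envelope $U$ depends only on the values of $f$ on $\mathcal F$. Lemma 3.1 gives $f\le(1+\alpha)U$.

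For disjoint $A,B$ and $0<\theta<1$, we also have

$$U(A\cup B)\le\theta^{-\mu}U(A)+(1-\theta)^{-\mu}U(B). \tag{4}$$

To see this, concatenate partitions of $A$ and $B$ and multiply their probability vectors by $\theta$ and $1-\theta$. If either set is empty, (4) is immediate.

> **Algorithm 1: Minimum-Product Scores**
>
> **Require:** Value oracle for $f$, slack $\alpha$, query family $\mathcal F$
>
> **Ensure:** Additive surrogate $w$
>
> 1. Query $f$ on $\mathcal F$ and form $U$.
> 2. Choose $u\in\mathbb R^N$ minimizing $\prod_vu_v$, subject to $u(S)\ge U(S)$ for all $S$.
> 3. Return $w=(1+\alpha)u$.

We may assume that $f(\{v\})>0$ for every $v$. Otherwise, run the algorithm on the $\alpha$-additive function $f(S)+\eta|S|$ and take a limit point of the outputs as $\eta\downarrow0$. This needs no further queries. The bounds below keep the outputs bounded and pass to the limit.

The minimum in Step 2 exists. The feasible region is closed and nonempty, and the constraints $u_v\ge f(\{v\})>0$ make the sublevel sets of the product bounded.

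The key property of the minimizer is that every large set contains a subset on which the scores are nearly tight.

**Lemma 3.2.** *Every nonempty $R\subseteq N$ contains a nonempty $T$ with*

$$u(T)\le\Big(\frac{en}{|R|}\Big)^{\mu}U(T).$$

*Proof.* Let $\kappa=\max_{\emptyset\ne T\subseteq R}U(T)/u(T)>0$. If $R=N$, then $\kappa u$ is feasible, so $\kappa\ge1$.

Otherwise put $\theta=|R|/n$ and define

$$u'_v=\kappa\theta^{-\mu}u_v\quad(v\in R),\qquad u'_v=(1-\theta)^{-\mu}u_v\quad(v\notin R).$$

By (4), every $S$ satisfies

$$U(S)\le\theta^{-\mu}U(S\cap R)+(1-\theta)^{-\mu}U(S\setminus R)\le u'(S).$$

So $u'$ is feasible, and its product is at least that of $u$. Taking $n$th roots gives $(\kappa\theta^{-\mu})^{\theta}(1-\theta)^{-\mu(1-\theta)}\ge1$. Since $(1-\theta)\ln(1-\theta)\ge-\theta$, we obtain

$$\kappa\ge\theta^\mu(1-\theta)^{\mu(1-\theta)/\theta}\ge(\theta/e)^\mu.\qquad∎$$

We bound the score of an arbitrary set by removing such subsets one at a time. Let $m(T)$ be the least number of members of $\mathcal F$ that partition $T$.

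**Lemma 3.3.** *Every nonempty $S$ has a partition into nonempty sets $T_1,\dots,T_k$ such that, with $n_i=|T_i|+\dots+|T_k|$,*

$$f(S)\le w(S)\le\frac{1+\alpha}{1-\alpha}\,e^\mu\Big(n^r\sum_{i=1}^k\frac{m(T_i)^{1+r}}{n_i^{\,r}}\Big)^{\lambda}f(S).$$

*Proof.* The first inequality follows from $f\le(1+\alpha)U\le w$.

For the second, obtain $T_i$ by applying Lemma 3.2 to $S\setminus(T_1\cup\dots\cup T_{i-1})$, until nothing remains. Partition $T_i$ into $m_i=m(T_i)$ members $T_{ij}$ of $\mathcal F$. Using the uniform probability vector in the definition of $U(T_i)$ gives

$$u(S)\le\sum_i\Big(\frac{en}{n_i}\Big)^\mu U(T_i)\le e^\mu\sum_{i,j}\Big(\frac{nm_i}{n_i}\Big)^\mu f(T_{ij}).$$

The sets $T_{ij}$ partition $S$. Apply (2) with $c_{ij}=(nm_i/n_i)^r$, recalling that $r\lambda=\mu$, and multiply by $1+\alpha$. ∎

### 3.3 Approximation Guarantees

We first allow all sets to be queried.

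**Theorem 3.4.** *Every $\alpha$-additive $f$ has an additive surrogate $w$ such that, for all $S$,*

$$f(S)\le w(S)\le C_\alpha\,n^{\mu}|S|^{\lambda-\mu}f(S)\le C_\alpha\,n^\lambda f(S).$$

*Proof.* Let $\mathcal F$ contain all nonempty sets, so that $m(T)=1$. The numbers $n_i$ in Lemma 3.3 are distinct integers in $[1,|S|]$. Therefore

$$\sum_in_i^{-r}\le\int_0^{|S|}x^{-r}\,dx=\frac{|S|^{1-r}}{1-r}. \tag{5}$$

Substituting (5) into Lemma 3.3 proves the theorem. ∎

### 3.4 Scores under a Query Budget

With a limited budget, we need a small family from which every set can be assembled in few pieces. Querying all sets up to a fixed size would lose a logarithmic factor. We instead query the sets that have a short gap encoding, in the manner of Elias codes [14].

Identify $N$ with $\{1,\dots,n\}$. For a nonempty set $T=\{v_1<\dots<v_t\}$, define

$$\operatorname{len}(T)=\sum_{j=1}^{t-1}\log_2\!\big(4(v_{j+1}-v_j)^2\big),\qquad \mathcal F_L=\{T\neq\emptyset:\operatorname{len}(T)\le L\}.$$

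Write $\Lambda(x)=3+\ln(n/x)$ for $0<x\le n$.

**Lemma 3.5.** *For $L>0$, the family $\mathcal F_L$ contains all singletons, has at most $2n2^L$ members, and satisfies $m(T)\le1+3|T|\Lambda(|T|)/L$ for every nonempty $T$.*

*Proof.* Singletons have length zero. A set is determined by its first element and its gaps, and $\sum_{g\ge1}1/(4g^2)<1/2$. Hence

$$|\mathcal F_L|\le2^L\sum_{T\ne\emptyset}2^{-\operatorname{len}(T)}\le2^Ln\sum_{j\ge0}2^{-j}=2n2^L.$$

Next, scan $T$ in increasing order, and start a new piece whenever the next element would raise the current length above $L$. Every piece except the last, together with the gap that follows it, contributes more than $L$ to $\operatorname{len}(T)$. Thus $m(T)\le1+\operatorname{len}(T)/L$.

The $t-1$ gaps of $T$ sum to at most $n-1$. Add one more gap, of size at least one, so that they sum to $n$. Concavity of the logarithm gives $\operatorname{len}(T)\le2t\log_2(2n/t)\le3t\Lambda(t)$. ∎

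**Theorem 3.6.** *Let $f$ be $\alpha$-additive, $Q\ge4n^2$ and $L=\frac12\log_2Q$. Algorithm 1 with $\mathcal F=\mathcal F_L$ makes at most $Q$ queries and has distortion at most*

$$1226^{\lambda}\,C_\alpha\max\Big\{n^\lambda,\Big(\frac n{\log_2Q}\Big)^{\lambda+\mu}\Big\}.$$

*Proof.* The number of queries is at most $2n\sqrt Q\le Q$. Fix a nonempty $S$, take the partition from Lemma 3.3, and put $t_i=|T_i|\le n_i$.

The function $x^r\Lambda(x)^{1+r}$ is nondecreasing on $(0,n]$. Indeed, its logarithmic derivative is $\frac1x\big(r-\frac{1+r}{\Lambda(x)}\big)$, which is nonnegative because $r\ge1/2$ and $\Lambda\ge3$. Lemma 3.5 and the inequality $(1+z)^{1+r}\le2+2z^{1+r}$ now give

$$m(T_i)^{1+r}\le2+\frac{18\,t_i\cdot t_i^{\,r}\Lambda(t_i)^{1+r}}{L^{1+r}}\le2+\frac{18\,t_i\,n_i^{\,r}\Lambda(n_i)^2}{L^{1+r}}.$$

The intervals $(n_i-t_i,n_i]$ are disjoint and $\Lambda$ is decreasing, so

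$$\sum_it_i\Lambda(n_i)^2\le\int_0^n\Lambda(x)^2\,dx=17n.$$

Combining these estimates with (5), we get

$$n^r\sum_i\frac{m(T_i)^{1+r}}{n_i^{\,r}}\le\frac{2n}{1-r}+306\Big(\frac nL\Big)^{1+r}\le\frac{1226}{1-r}\max\Big\{n,\Big(\frac n{\log_2Q}\Big)^{1+r}\Big\}.$$

Lemma 3.3 completes the proof, since $(1+r)\lambda=\lambda+\mu$. ∎

## 4 Worst-Case Instances

We now show that the guarantees of Section 3 are tight. The inequalities (1) are linear in $f$, so nonnegative linear combinations of $\alpha$-additive functions are $\alpha$-additive.

### 4.1 Instances with No Better Scores

The first instance arranges interventions in a grid, with redundancy along rows and synergy along columns.

**Theorem 4.1.** *Let $1\le K\le n$ and $J=\min\{K,\lfloor n/K\rfloor\}$. There is a monotone $\alpha$-additive $f$ for which every additive surrogate has distortion at least $K^\lambda J^\mu$ on sets of size at most $K$.*

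*Proof.* Arrange $JK$ elements in a grid $G$ with $J$ rows and $K$ columns. Let $x_i(S)$ count the elements of $S$ in row $i$. With $p=1-\lambda$ and $q=1+\mu$, define the monotone function

$$f(S)=\Big(\sum_{i=1}^Jx_i(S)^{p/q}\Big)^{q}.$$

Since $0<p/q<1$, the function $f^{1/q}$ is subadditive. By the reverse Minkowski inequality, $f^{1/p}$ is superadditive on disjoint sets. For disjoint $A,B$, the power mean inequality then gives

$$f(A\cup B)\le\big(f(A)^{1/q}+f(B)^{1/q}\big)^q\le2^{q-1}\big(f(A)+f(B)\big),$$

$$f(A\cup B)\ge\big(f(A)^{1/p}+f(B)^{1/p}\big)^p\ge2^{p-1}\big(f(A)+f(B)\big).$$

This is (1).

Each row has value $K^p$, each column has value $J^q$, and both have size at most $K$. Suppose $f\le w\le Df$ on these sets. Summing over columns and over rows gives $KJ^q\le w(G)\le DJK^p$. Hence $D\ge K^\lambda J^\mu$. ∎

The same verification, applied to one row and to one column, shows that $|S|^{1-\lambda}$ and $|S|^{1+\mu}$ are $\alpha$-additive. For even $n$, take $|H|=n/2$ and

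$$f(S)=|S\cap H|^{1+\mu}+|S\setminus H|^{1-\lambda}.$$

All individual effects equal one, while $f(H)/f(N\setminus H)=(n/2)^{\lambda+\mu}$. So no rescaling of the individual effects improves the baseline exponent $\lambda+\mu$.

### 4.2 Instances That Hide Their Structure

We next modify this two-part example so that queries are unlikely to reveal $H$.

**Theorem 4.2.** *Let $Q\ge4n^2$. Suppose a randomized adaptive algorithm makes at most $Q$ value queries. Suppose that, for every monotone $\alpha$-additive $f$, it returns a surrogate of distortion at most $D$ with probability at least $2/3$. The surrogate may be any set function. Then*

$$D\ge(1-\alpha)^2\Big(\frac{\alpha^4n}{2304\ln Q}\Big)^{\lambda+\mu}.$$

*Proof.* Put $M=576\,\alpha^{-4}\ln Q$. The claimed bound is $(1-\alpha)^2(n/(4M))^{\lambda+\mu}$. Since $D\ge1$, we may assume $n\ge4M$.

**Construction.** For real $x,y,s\ge0$, define

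$$h(x)=\max\{x,\;x^{1+\mu}M^{-\mu}\},\qquad \ell(y)=\min\{y,\;y^{1-\lambda}M^{\lambda}\},$$

$$\Phi(x,y)=(1-\alpha)h(x)+\alpha x+\ell(y),\qquad g(s)=\Phi(s/2,s/2).$$

For $H,S\subseteq N$, write $x=|S\cap H|$, $y=|S\setminus H|$ and $s=x+y$. Set

$$f_H(S)=\operatorname{median}\Big\{\Phi(x,y)-\frac{\alpha^2x}3,\;\;g(s),\;\;\Phi(x,y)+\frac{\alpha^2x}3\Big\}.$$

All three entries vanish at the origin and are nondecreasing in $x$ and $y$. Thus $f_H$ is nonnegative and monotone, with $f_H(\emptyset)=0$.

**The function $f_H$ is $\alpha$-additive.** The function $h$ is convex, with $h(0)=0$ and $h(2x)\le2^{1+\mu}h(x)$. Therefore

$$h(x)+h(x')\le h(x+x')\le2^{1+\mu}h\Big(\frac{x+x'}2\Big)\le2^\mu\big(h(x)+h(x')\big).$$

The function $\ell$ is concave, with $\ell(0)=0$ and $\ell(2y)\ge2^{1-\lambda}\ell(y)$. Therefore

$$\ell(y)+\ell(y')\ge\ell(y+y')\ge2^{1-\lambda}\ell\Big(\frac{y+y'}2\Big)\ge2^{-\lambda}\big(\ell(y)+\ell(y')\big).$$

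So $h(|S\cap H|)$ and $\ell(|S\setminus H|)$ are $\alpha$-additive.

The remainder $z(S)=f_H(S)-(1-\alpha)h(x)-\ell(y)$ satisfies

$$(1-\alpha/3)\,\alpha x\le z(S)\le(1+\alpha/3)\,\alpha x.$$

Here $x$ is additive in $S$, and $\frac{1+\alpha/3}{1-\alpha/3}\le1+\alpha\le\frac1{1-\alpha}$. Hence $z$ is $\alpha$-additive, and so is $f_H$.

**Balanced queries reveal nothing.** Call $S$ *balanced* if $|x-s/2|\le\sqrt{s\ln Q}$. We claim that $f_H(S)=g(s)$ for every balanced $S$.

If $s\le M$, then $\Phi(x,y)=s=g(s)$, and the claim holds.

If $s>M$, consider $\xi\mapsto\Phi(\xi,s-\xi)$ on $[0,s]$. It is the sum of a nondecreasing function with slope at most $(1+\mu)(s/M)^\mu$ and a nonincreasing function with slope at least $-1$. Since $\mu<1/2$, its Lipschitz constant is at most $2\sqrt{s/M}$. Thus

$$|\Phi(x,y)-g(s)|\le2s\sqrt{\frac{\ln Q}M}=\frac{\alpha^2s}{12}.$$

Also $x\ge s/2-\alpha^2s/24\ge s/4$. So $|\Phi(x,y)-g(s)|\le\alpha^2x/3$, and the median is $g(s)$.

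**The algorithm cannot order the two parts.** Fix the algorithm's random choices and answer each query $S$ with $g(|S|)$. This determines at most $Q$ queries and an output $\hat f$. Now choose $H\subseteq N$ uniformly at random and put $\bar H=N\setminus H$. Hoeffding's inequality states that $\Pr(|X-s/2|>\delta)\le2e^{-2\delta^2/s}$ for $X\sim\mathrm{Bin}(s,1/2)$. Consider three events.

- All the queries are balanced. This fails with probability at most $Q\cdot2Q^{-2}=2/Q$.
- $\big||H|-n/2\big|\le\alpha n/4$. This fails with probability at most $2e^{-\alpha^2n/8}$.
- $\hat f(H)\le\hat f(\bar H)$. By symmetry, this has probability at least $1/2$.

Since $n\ge2304\alpha^{-4}$ and $Q\ge4n^2$, all three hold with probability at least $0.49$.

When they hold, the algorithm also outputs $\hat f$ on input $f_H$. Moreover, $|H|,|\bar H|\ge n/4\ge M$ and $|H|/|\bar H|\ge1-\alpha$. We have $f_H(H)\ge(1-\alpha)h(|H|)$ and $f_H(\bar H)=\ell(|\bar H|)$, so

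$$\frac{f_H(H)}{f_H(\bar H)}\ge(1-\alpha)\frac{|H|}{|\bar H|}\Big(\frac{|H|}M\Big)^\mu\Big(\frac{|\bar H|}M\Big)^\lambda\ge(1-\alpha)^2\Big(\frac n{4M}\Big)^{\lambda+\mu}.$$

If $\hat f$ has distortion at most $D$, then $f_H(H)\le\hat f(H)\le\hat f(\bar H)\le Df_H(\bar H)$. If $D$ were below the claimed bound, the algorithm would therefore fail with probability at least $0.49$, averaged over $H$ and its own random choices. It would then fail with at least that probability on some fixed $f_H$, a contradiction. ∎

### 4.3 Results

Let $D(n,K)$ be the worst-case distortion of the best additive surrogate on sets of size at most $K$. Let $D_{\rm add}(n,Q)$ and $D_{\rm any}(n,Q)$ be the best distortions that can be guaranteed, with $Q$ queries and probability $2/3$, by additive and by arbitrary surrogates. In each case the worst case is over $\alpha$-additive functions on $n$ elements.

**Theorem 4.3.** *For $0<\alpha\le1/3$, $1\le K\le n$ and $Q\ge4n^2$:*

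1. *$D(n,K)\asymp K^\lambda\min\{K,n/K\}^\mu$. For $K=n$, we have $n^\lambda\le D(n,n)\le C_\alpha n^\lambda$.*
2. *$D_{\rm add}(n,Q)\asymp\max\{n^\lambda,(n/\log_2Q)^{\lambda+\mu}\}$.*
3. *$D_{\rm any}(n,Q)\asymp\max\{1,(n/\log_2Q)^{\lambda+\mu}\}$.*

*The same statements hold if $f$ is required to be monotone.*

*Proof.* For the upper bound in part 1, use the better of the baseline following (3) and Theorem 3.4. The lower bound is Theorem 4.1, since $J\ge\frac12\min\{K,n/K\}$, and $J=1$ when $K=n$.

Part 2 follows from Theorem 3.6, Theorem 4.1 with $K=n$, and Theorem 4.2.

The lower bound in part 3 follows from Theorem 4.2 and $D\ge1$. For the upper bound, query $\mathcal F_L$ with $L=\frac12\log_2Q$. Since $t\Lambda(t)\le3n$ for $t\le n$, Lemma 3.5 partitions every nonempty set into at most $1+18n/\log_2Q$ queried sets. Use the middle expression of (3) as the surrogate. ∎

## 5 Discussion

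**Designing Scorecards.** Suppose a node's prediction flips when $f(S)\ge\tau$, and $w$ has distortion $D$. Then $w(S)\ge D\tau$ certifies that the clause $S$ flips the prediction, and $w(S)<\tau$ certifies that it does not. Both tests can be done by hand.

The table lists the exponents and constants for several slack values. At $\alpha=0.1$, the estimate used in [1], the guarantee of Theorem 3.4 is better than the baseline guarantee for every $n\ge37$.

| $\alpha$ | Individual effects, $\lambda+\mu$ | Best scores, $\lambda$ | $C_\alpha$ (rounded up) | Query threshold, $\mu/(\lambda+\mu)$ |
|---|---|---|---|---|
| 0.05 | 0.144 | 0.074 | 1.49 | 0.487 |
| 0.10 | 0.290 | 0.152 | 2.01 | 0.475 |
| 0.20 | 0.585 | 0.322 | 3.38 | 0.450 |

For short clauses, such as those reported in [1], the results support the simplest choice. When $K\le\sqrt n$, the worst-case guarantee of individual effects is within a factor $\frac{1+\alpha}{1-\alpha}$ of the best possible.

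**The Cost of Being Explainable.** For fixed $\alpha$, reaching distortion $O(n^\lambda)$ requires $\exp(\Theta(n^{\mu/(\lambda+\mu)}))$ queries, and this many suffice. Below that budget, parts 2 and 3 of Theorem 4.3 agree. A surrogate with interaction terms, or a second neural network trained on the queries, then improves the worst-case distortion by at most a constant factor. Richer surrogates may still do better on particular functions.

**Limitations.** We assume (1) for all disjoint pairs. A histogram of sampled ratios is evidence for this assumption but does not certify it, and we make no empirical claim about trained GNNs. Our cost measure is the number of model evaluations. We do not give a polynomial-time implementation of Algorithm 1.

## 6 Conclusion

We determined how well a bounded additivity ratio allows a set function to be summarized by additive scores. Minimum-product scores achieve the optimal distortion $\Theta(n^\lambda)$, nearly the square root of the distortion of individual effects. With gap-encoded queries, the same construction is optimal at every budget $Q\ge4n^2$.

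Two questions remain open. The first is whether such scores can be computed in time polynomial in $Q$. The second is whether the constant $C_\alpha=1+O(\alpha\log(1/\alpha))$ can be improved to $1+O(\alpha)$.
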